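\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of a Corrected Threshold Theorem for Queue-aware Mean-Field Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the mean-field power allocation problem of Larra\~naga, Assaad and De Turck, with i.i.d.\ two-state channels and one-packet buffers. Their main result asserts that a threshold policy is bias optimal. The statement is false as printed, and we give a short proof of a corrected one. Under a parameter condition weaker than theirs, an explicit threshold policy, with time sharing at the threshold, is bias optimal from every \emph{balanced} state, that is, every state in which channel and queue are independent. These are the states that a large network occupies. The proof writes the running cost as a total derivative plus a nonnegative term. Counterexamples show that the printed thresholds must be changed and that balance cannot be dropped. From an unbalanced state, the policy loses at most a constant times the imbalance.
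\end{abstract}

\section{Introduction}
In a dense wireless network, every transmission raises the power that the other devices need, while every postponed transmission adds delay. Larra\~naga, Assaad and De Turck \cite{LAD} model this tradeoff by a Markov decision process and pass to a deterministic mean-field control problem. Their main result, \cite[Prop.~5]{LAD}, concerns i.i.d.\ GOOD/BAD channels and buffers of size one. It says that it is bias optimal to transmit exactly when the fraction of users with a packet and a GOOD channel exceeds a threshold, which is specified in three noise regimes. Their argument proves convexity of the equilibrium cost, integrates the state equations under each action, and equates mixed second derivatives of the value function in the Hamilton-Jacobi-Bellman (HJB) equation. We know of no other proof.

Scalar control problems that are affine in the control have a long history, and our method comes from it. Removing a total derivative from the cost is the device behind the Green's theorem method of Miele \cite{Miele} and the most rapid approach paths of Spence and Starrett \cite{SS}. Sethi \cite{Sethi} showed that such paths can fail to be optimal when no admissible control sustains the best stationary level, which is the situation here at low noise. Rapaport and Cartigny \cite{RC} study these paths through the Hamilton-Jacobi equation. Bias-optimal thresholds for scalar fluid models appear in the work of Larra\~naga, Ayesta and Verloop \cite{LAV}. Our starting point is that the model of \cite{LAD} becomes a scalar problem on the invariant set of balanced states, where channel and queue are independent. On this set one identity compares the policy with all other controls, in all three regimes at once. No result of the cited papers is used in the proofs.

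In summary, this paper differs from \cite{LAD} in its proof and in its statement. The proof needs no solution formulas for the controlled system, no regularity of an unknown value function, and no convexity of the equilibrium cost. The statement, which holds under a weaker parameter condition (Assumption~\ref{ass}), has three corrections. First, the thresholds of the two extreme regimes are exchanged; this appears to be a misprint in \cite{LAD}. Second, at low noise the threshold must be lowered further, which matters only if the system starts below its equilibrium. Third, the initial state must be balanced. We do not prove the printed statement, because Proposition~\ref{prop:false} shows that it fails if any one correction is omitted. For unbalanced initial states we prove average optimality and a bound on the loss in bias.

\section{System Model}
We use the model of \cite[Assumptions 1--3]{LAD}. There are $N$ users and time is slotted. In each slot, a user's channel is GOOD ($h_n=1$) with probability $\beta\in(0,1)$ and BAD ($h_n=0$) otherwise. A packet arrives with probability $\rho\in(0,1)$. All these draws are independent, and the queue length is $Q_n\in\{0,1\}$. The SINR target is $\theta\in(0,1)$, the noise power is $N_0>0$, and the weight of the queue length in the cost is $\lambda>0$. Our $\beta$ is called $\beta_1$ in \cite{LAD}.

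Let $m_1,\dots,m_4$ be the fractions of users with $(h,Q)=(0,0),(0,1),(1,0),(1,1)$, and write
\[
x=m_4,\qquad q=m_2+m_4.
\]
Only users of the fourth class can usefully transmit. They are either passive ($s=0$) or active ($s=1$). When active, they meet the SINR target with power $\theta N_0/(1-\theta x)$, and the power cap is assumed not to bind. The running cost is
\begin{equation}\label{cost}
C=\frac{\theta N_0\,s}{1-\theta x}+\lambda q .
\end{equation}

\begin{remark}
For $s\in\{0,1\}$, the actions treated in the proof of \cite[Prop.~5]{LAD}, this is the cost in \cite[Eq.~(6)]{LAD}. A policy that switches at its own equilibrium has to alternate between the two actions there. We therefore allow $s\in[0,1]$ and read it as the fraction of time spent active, as \cite{LAD} does when defining the equilibrium cost. Our lower bounds cover in particular all $\{0,1\}$-valued controls.
\end{remark}

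\section{Control Problem Formulation}
After one slot, the expected fraction of nonempty queues is $r=q+\rho(1-q)-(1-\rho)sx$, and the channels are drawn afresh. The mean-field equation $\dot m=U(s)m$ of \cite{LAD} is thus
\begin{equation}\label{ode}
\dot m=\big((1-\beta)(1-r),\,(1-\beta)r,\,\beta(1-r),\,\beta r\big)-m .
\end{equation}
A control is a measurable function $s:[0,\infty)\to[0,1]$. Let $E^*$ be the least cost of an equilibrium of \eqref{ode}. A control is \emph{bias optimal} from a probability vector $m(0)$ if it minimizes
\[
J(s)=\lim_{T\to\infty}J_T(s),\qquad J_T(s)=\int_0^T(C-E^*)\,\mathrm dt .
\]
The proofs show that this limit exists in $(-\infty,+\infty]$ in all the cases we treat.

The \emph{policy with threshold $\tau$} uses $s=0$ when $x<\tau$ and $s=1$ when $x>\tau$. At $x=\tau$ it uses the value of $s$ that holds $x$ fixed, if there is one; otherwise $x$ crosses $\tau$.

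\subsection{Mean-Field Reduction}
Define the \emph{imbalance} $z=x-\beta q$, and call a state \emph{balanced} if $z=0$. This says that a user with a packet has a GOOD channel with probability $\beta$, and it is the only consequence of independence that we need. Put $b=\beta(1-\rho)$ and
\begin{gather*}
f(x,s)=\rho(\beta-x)-bsx,\qquad g(x)=\frac{\theta N_0}{bx(1-\theta x)},\\
E(x)=\frac{\lambda x}{\beta}+\rho(\beta-x)g(x),\qquad E(0)=+\infty .
\end{gather*}

\begin{proposition}\label{prop:red}
Under any control, $z(t)=z(0)e^{-t}$ and
\begin{align}
\dot x&=f(x,s)-(1-\rho)z,\label{xdot}\\
C&=E(x)-g(x)f(x,s)-\lambda z/\beta\qquad(x>0).\label{split}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{ode}, $\dot q=r-q$ and $\dot x=\beta r-x$, so $\dot z=-z$. Substituting $q=(x-z)/\beta$ in $\beta r-x$ and in \eqref{cost} gives \eqref{xdot} and \eqref{split}.
\end{proof}

A balanced state therefore stays balanced, with $\dot x=f(x,s)$ and $0<x(t)\le\beta$ for $t>0$.

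\begin{remark}
In the network with $N$ users, the imbalance is $N^{-1}\sum_nQ_n(h_n-\beta)$. Under any causal policy and in every slot after the first, the current channels are independent of the current queues. The imbalance then has mean $0$ and variance at most $1/(4N)$. So only balanced states occur in those slots as $N\to\infty$.
\end{remark}

\subsubsection{An average optimal control}
By Proposition~\ref{prop:red}, an equilibrium has $z=0$ and $f(x,s)=0$, and its cost is $E(x)$. As $s$ runs over $[0,1]$, the equilibrium value of $x$ runs over $[x_1,\beta]$, where $x_1=\beta\rho/(\rho+b)$. Hence
\[
E^*=\min_{x_1\le x\le\beta}E(x).
\]
We write $x^*$ for the minimizer when it is unique, and $s^*$ for the solution of $f(x^*,s^*)=0$. Differentiation gives
\begin{equation}\label{Eprime}
\begin{split}
E'(x)&=\frac\lambda\beta-\frac{\rho\theta N_0}{b}\,\psi(x),\\
\psi(x)&=\frac{\beta}{x^2}+\frac{\theta(1-\theta\beta)}{(1-\theta x)^2}.
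\end{split}
\end{equation}
The noise levels at which $E'(\beta)=0$ and $E'(x_1)=0$ are
\[
N_0^0=\frac{\lambda b(1-\theta\beta)}{\rho\theta},\qquad
N_0^1=\frac{\lambda(1-\rho)}{\rho\theta\,\psi(x_1)} .
\]
These are the constants of \cite[Eqs.~(10), (11)]{LAD}.

\begin{assumption}\label{ass}
Either $N_0<N_0^0$ or $\theta\beta\le1/2$.
\end{assumption}

The analysis in \cite{LAD} rests on the convexity condition of its Proposition~3, namely
\begin{equation}\label{conv}
N_0\le\frac{\lambda(1-\rho)(1-\theta\beta)^2}{\rho\theta^2}
=N_0^0\,\frac{1-\theta\beta}{\theta\beta}.
\end{equation}
The last expression shows that \eqref{conv} implies Assumption~\ref{ass}.

\begin{proposition}\label{prop:eq}
Under Assumption~\ref{ass}, there is $\xi\in(0,\beta]$ such that $E$ decreases strictly on $(0,\xi]$ and increases strictly on $[\xi,\beta]$. Hence $x^*=\max\{\xi,x_1\}$ is unique. Moreover:
\begin{itemize}
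\item If $N_0\ge N_0^0$, then $\xi=\beta$.
\item If $N_0^1<N_0<N_0^0$, then $x_1<\xi<\beta$.
\item If $N_0\le N_0^1$, then $\xi\le x_1$, with equality exactly when $N_0=N_0^1$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:eq}.

\subsubsection{Bias-optimal solution}
On balanced states, \eqref{split} says that the cost is $E(x)$ up to a total derivative. This suggests moving towards $x^*$ as fast as possible where $E>E^*$, and as slowly as possible where $E<E^*$. The resulting policy is
\begin{equation}\label{policy}
\hat s(x)=\begin{cases}
1&\text{if $x>x^*$ or $E(x)<E^*$},\\
s^*&\text{if $x=x^*$},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
The next proposition is our main result.

\begin{proposition}\label{prop:main}
Suppose that $E$ has a unique minimizer on $[x_1,\beta]$. From every balanced state, the policy \eqref{policy} has finite bias and is bias optimal. In particular, under Assumption~\ref{ass}, the policy with the following threshold $\tau$ is bias optimal from every balanced state.
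\begin{itemize}
\item If $N_0\ge N_0^0$, then $\tau=\beta$.
\item If $N_0^1\le N_0<N_0^0$, then $\tau=x^*$, the zero of $E'$ in $[x_1,\beta)$.
\item If $N_0<N_0^1$, then $\tau$ is the unique solution of $E(\tau)=E(x_1)$ in $(0,x_1)$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:main}.

\subsubsection{Comparison with the printed statement}
In \cite[Prop.~5]{LAD} the threshold is $x_1$ if $N_0\ge N_0^0$, it is $\beta$ if $N_0\le N_0^1$, and it is $x^*$ in between. The initial state is not restricted. The next proposition shows why each of our corrections is needed.

\begin{proposition}\label{prop:false}
Assume \eqref{conv}.
\begin{itemize}
\item[(a)] If $N_0\ge N_0^0$ or $N_0\le N_0^1$, the printed threshold gives $J=+\infty$ from every balanced state.
\item[(b)] If $N_0<N_0^1$, the threshold $x_1$ is not bias optimal from any balanced state with $x(0)<x_1$.
\item[(c)] If $N_0^1<N_0<N_0^0$, the threshold $x^*$ is not bias optimal from any unbalanced state.
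\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:false}. Once its two extreme thresholds are exchanged, the rule of \cite{LAD} produces the same trajectory as ours from every balanced state not covered by (b). Proposition~\ref{prop:main} therefore proves it in all those cases. For unbalanced states the following remains true.

\begin{proposition}\label{prop:all}
Under Assumption~\ref{ass}, let $s^\tau$ be the policy with the threshold of Proposition~\ref{prop:main}. From every initial state, $J(s^\tau)$ is finite and
\[
J(s^\tau)\le\inf_sJ(s)+K|z(0)|,
\]
where $K$ depends only on the model parameters. In particular, $s^\tau$ attains the least long-run average cost, $E^*$.
\end{proposition}
The proof is in Appendix~\ref{app:all}.

\section{Numerical results}
We evaluate the thresholds for the example of \cite[Sec.~IV]{LAD}, where $\theta=0.2$, $\beta=0.4$, $\lambda=1.5$ and $N_0=1$. Condition \eqref{conv} holds in each column.

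\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\rho$ & 0.05 & 0.1 & 0.2 & 0.3\\ \hline
$N_0^0$ & 52.44 & 24.84 & 11.04 & 6.44\\
$N_0^1$ & 0.77 & 1.27 & 1.75 & 1.83\\
$x^*$ & 0.053 & 0.087 & 0.154 & 0.207\\
$\tau$ & 0.053 & 0.068 & 0.087 & 0.112\\ \hline
\end{tabular}
\end{center}

The first column falls under Proposition~\ref{prop:false}(c). The other three fall under (a) and (b), and there the optimal policy starts transmitting well before the equilibrium is reached.

\section{Conclusion}
With i.i.d.\ two-state channels and one-packet buffers, the mean-field problem of \cite{LAD} is scalar on balanced states. There, under Assumption~\ref{ass}, a single identity proves that a corrected threshold policy is bias optimal. From unbalanced states we have bounded the loss of this policy, but we have not determined the exact optimum. All our optimality statements concern the mean-field problem, and none concerns the decision process with finitely many users.

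\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:eq}}\label{app:eq}
The function $\psi$ is strictly convex. So by \eqref{Eprime}, $E'$ is strictly concave, and $E'(0+)=-\infty$. Also $E'(\beta)$ has the sign of $N_0^0-N_0$, and $E'(x_1)$ has the sign of $N_0^1-N_0$.

If $N_0<N_0^0$, then $E'(\beta)>0$. By concavity, $E'$ has exactly one zero $\xi\in(0,\beta)$, where it passes from negative to positive. The sign of $E'(x_1)$ locates $\xi$ relative to $x_1$.

If $N_0\ge N_0^0$, then $\theta\beta\le1/2$, so
\[
\psi'(\beta)=-\frac{2}{\beta^2}+\frac{2\theta^2}{(1-\theta\beta)^2}\le0 .
\]
Thus $E'$ increases strictly to $E'(\beta)\le0$, and $\xi=\beta$. In this case $E'(x_1)<0$, so $N_0>N_0^1$ and the three regimes do not overlap. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}
\emph{Step 1: from any initial state and under any control, either $J_T\to+\infty$ or $x(t)\to x^*$.}
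We have $\dot x\ge(\rho+b)(x_1-x)-|z|$ and $x\le\beta+|z|$. Hence the distance from $x(t)$ to $[x_1,\beta]$ decays exponentially. From some time $t_0$ on, $x(t)$ lies in $[x_1/2,1]$, where $E$ and $g$ are smooth. The function $e(t)=E(x(t))-E^*$ is then Lipschitz, and its negative part is integrable. Since $g(x)\dot x$ is the derivative of a bounded function, \eqref{xdot} and \eqref{split} give
\[
J_T=\int_{t_0}^Te(t)\,\mathrm dt+O(1).
\]
So either $J_T\to+\infty$ or $e$ is integrable. An integrable Lipschitz function tends to $0$ (Barbalat's lemma). In the second case every limit point of $x(t)$ therefore minimizes $E$ on $[x_1,\beta]$, and equals $x^*$.

\smallskip
\emph{Step 2: the drift under $\hat s$.}
From now on $z=0$. Let $v(x)=f(x,\hat s(x))$, so that $v(x^*)=0$. We claim that, for some $\delta>0$,
\begin{equation}\label{drift}
\frac{v(x)}{x^*-x}\ge\delta\qquad\text{for }x\in[0,\beta],\ x\ne x^*.
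\end{equation}
Where $\hat s=0$, we have $x<x^*\le\beta$ and $v=\rho(\beta-x)$, so the ratio is at least $\rho$. Where $\hat s=1$, we have $v=(\rho+b)(x_1-x)$, so the ratio is at least $\rho+b$ if $x>x^*$ or $x^*=x_1$. In the remaining case $E(x)<E^*<E(x_1)$, which keeps $x$ below $x_1$ and a fixed distance away from it. This proves \eqref{drift}.

Since $E$ is a nonconstant rational function, $\hat s$ has finitely many jumps. The policy thus defines a trajectory, which moves monotonically towards $x^*$ and stays there if it arrives.

\smallskip
\emph{Step 3: the identity.}
On $(0,\beta]$ define
\[
w(x)=\frac{E(x)-E^*}{v(x)}\quad(x\ne x^*),\qquad w(x^*)=0 .
\]
By \eqref{policy} and \eqref{drift}, $w\ge0$ where $\hat s=0$ and $w\le0$ where $\hat s=1$. Since $E-E^*=wv$, for every $s\in[0,1]$ we get
\begin{equation}\label{R}
\begin{split}
R(x,s)&:=E(x)-E^*-w(x)f(x,s)\\
&\phantom{:}=bx\,w(x)\,\big(s-\hat s(x)\big)\ \ge\ 0 .
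\end{split}
\end{equation}
Equation \eqref{split} now reads
\begin{equation}\label{key}
C-E^*=\big(w(x)-g(x)\big)\dot x+R(x,s).
\end{equation}

The function $w-g$ is bounded. Away from $0$ this follows from \eqref{drift} and the smoothness of $E$. Near $0$ we have $\hat s=0$, so $w-g=(\lambda x/\beta-E^*)/(\rho(\beta-x))$. Hence
\[
V(x)=\int_x^{x^*}\big(w(y)-g(y)\big)\,\mathrm dy
\]
is Lipschitz on $[0,\beta]$. It is $C^1$ outside a finite set, and $\dot x=0$ at almost every time spent in that set. Integrating \eqref{key} gives
\[
J_T(s)=V(x(0))-V(x(T))+\int_0^TR\,\mathrm dt .
\]
By Step~1, either $V(x(T))\to0$, or both $J_T$ and the last integral tend to $+\infty$. In both cases
\begin{equation}\label{regret}
J(s)=V(x(0))+\int_0^\infty R(x(t),s(t))\,\mathrm dt .
\end{equation}
By \eqref{R}, the integrand is nonnegative for every control and vanishes for $\hat s$. So $\hat s$ is bias optimal, with bias $V(x(0))$.

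Finally, under Assumption~\ref{ass}, Proposition~\ref{prop:eq} shows that the set $\{x\le\beta:E(x)<E^*\}$ is empty if $N_0\ge N_0^1$. If $N_0<N_0^1$, it is the interval $(\tau,x_1)$, and $x^*=x_1$. So \eqref{policy} is the stated threshold policy. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}
(a) The threshold $x_1$ drives $x$ to $x_1$, whereas $x^*=\beta$ when $N_0\ge N_0^0$. The threshold $\beta$ drives $x$ to $\beta$, whereas $x^*=x_1$ when $N_0\le N_0^1$. In both cases Step~1 gives $J=+\infty$.

(b) The trajectory spends positive time in $(\tau,x_1)$ with $s=0$. There $R>0$, so \eqref{regret} shows that the policy is not optimal.

(c) We first check that $g'(x^*)\ne0$, that is, $\theta x^*\ne1/2$. Otherwise $\theta\beta>1/2$ and $\psi(x^*)=4\theta$. Then $E'(x^*)=0$ gives $N_0=\lambda(1-\rho)/(4\rho\theta^2)$, which contradicts \eqref{conv}.

Since $x_1<x^*<\beta$ and $z\to0$, the drift \eqref{xdot} under the threshold $x^*$ eventually points towards $x^*$ from both sides, with speed bounded below. So $x(t)=x^*$ for all large $t$, and the control tends to $s^*\in(0,1)$.

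Take a smooth function $\eta\ge0$, not identically zero, supported in a sufficiently late bounded interval. Replace $x$ by $x^*+\varepsilon\eta$ on that interval. For small $|\varepsilon|$, solving \eqref{xdot} for $s$ gives an admissible control, and $z$ is unchanged. By \eqref{xdot} and \eqref{split},
\[
C=E(x)-g(x)\dot x-(1-\rho)z\,g(x)-\lambda z/\beta .
\]
The integral of $g(x)\dot x$ is unchanged, and $E'(x^*)=0$. The bias is finite by Proposition~\ref{prop:all}, whose proof below does not use the present one. Therefore
\[
\frac{\mathrm dJ}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}
=-(1-\rho)\,g'(x^*)\,z(0)\int e^{-t}\eta(t)\,\mathrm dt\ne0,
\]
and one sign of $\varepsilon$ lowers the bias. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:all}}\label{app:all}
Under either action, the drift \eqref{xdot} at $x=\tau$ is monotone in time. So $s^\tau$ defines a trajectory made of finitely many passive, active and holding arcs. Under any control $x(t)>0$ for $t>0$, because $\dot x=\beta r-x\ge\beta\rho-x$. All implied constants below depend only on the model parameters.

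Put $w(x)=w(\beta)$ for $\beta<x\le1$. Extend $V$ by its integral formula, and $R$ by the first line of \eqref{R}. Then $R$ is Lipschitz in $x$ on $[\beta,1]$, uniformly in $s$. Since $x\le\beta+|z|$ and $R(\beta,s)\ge0$, every control satisfies $R\ge-O(|z|)$.

Along $s^\tau$ we have $R=0$ whenever $x\le\beta$; at $x=\tau$ this holds because $w(\tau)=0$. Also $R(\beta,1)=0$, since either $\hat s(\beta)=1$ or $w(\beta)=0$. Hence $R=O(|z|)$ along $s^\tau$.

As $w-g$ is bounded, \eqref{xdot} and \eqref{split} show that \eqref{key} holds up to an error $O(|z|)$. We integrate, using Step~1 and $\int_0^\infty|z|\,\mathrm dt=|z(0)|$. The limit $J(s)$ then exists for every control, and
\begin{align*}
J(s)&\ge V(x(0))-O(|z(0)|),\\
J(s^\tau)&=V(x(0))+O(|z(0)|).
\end{align*}
This is the stated bound. Dividing $J_T$ by $T$ gives average optimality. \hfill$\square$

\end{document}
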